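\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Short Proofs for Restless Bandits with Imperfect Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a restless bandit whose arms are hidden two-state Markov chains. A
played arm pays only if it is good and is correctly detected. Liu, Weber and
Zhang proved that, under bounds on the discount factor $\beta$, the single-arm
problem has an optimal threshold policy and is indexable. We give a one-page
proof. It rests on a chord inequality for convex functions, takes no
derivatives, and treats both signs of correlation together under the weaker
hypothesis $\beta|p_{11}-p_{01}|\le 1/2$ for the threshold structure. A further
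short argument removes all restrictions on $\beta$ for positively correlated
arms. We also give a compact proof of their theorem that the myopic policy is
optimal for homogeneous systems, valid for all initial beliefs.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem a player repeatedly decides which of several
independent Markovian arms to play. If one arm is played at a time and idle arms
do not move, an index policy is optimal \citep{G79}. For \emph{restless} arms,
which move even when idle, \citet{W88} proposed an index defined through a
single-arm problem with a subsidy for passivity. This index exists only under a
monotonicity property called indexability. For two-state arms that are observed
without error, \citet{LZ10} proved indexability and the optimality of threshold
policies. Observation errors make the belief update nonlinear, and their proof
no longer applies.

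In this paper we revisit the main results of \citet{LWZ21} for the model with
errors. Let $p_{ij}$ be the transition probabilities, $\epsilon$ the false alarm
probability and $\beta$ the discount factor. Their Theorems~1 and~2 state that a
threshold policy is optimal, over finite and infinite horizons, if
\begin{equation}\label{eq:old}
\beta|p_{11}-p_{01}|\le
\begin{cases}
1/(3-\epsilon), & p_{11}>p_{01},\\
1/(5-2\epsilon), & p_{11}<p_{01}.
\end{cases}
\end{equation}
Their Corollary~1 gives indexability for $\beta\le1/2$. The threshold proof
differentiates the nonlinear dynamic equation and uses three inductive lemmas:
monotonicity, a Lipschitz bound, and a comparison of derivatives for each sign
of $p_{11}-p_{01}$. We replace all three by one observation. Observing an arm
raises a convex continuation value and leaves it unchanged at beliefs $0$
and~$1$, so it cannot widen the range of its slopes.

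The plan of showing that the advantage of playing is monotone in the belief
already appears in \citet{MMG18}, under bounds of $1/5$ or $1/3$ on
$|p_{11}-p_{01}|$. For positively correlated arms and general $\beta$,
\citet{NM26} verifies sufficient conditions for indexability in several
threshold regimes, and supports them numerically in the remaining one. Our
Theorem~\ref{thm:all} proves threshold optimality and indexability for all such
arms, which to our knowledge is new. A closely related threshold question is
Ross's conjecture on search for a moving target, proved in part by
\citet{MJ95} and completed by \citet{Li26}. None of these results is used here.
We rely only on the standard theory of discounted dynamic programming.

Sec.~\ref{sec:main} gives the model and the new proof.
Sec.~\ref{sec:index} extends the result to larger discount factors.
Sec.~\ref{sec:homog} treats homogeneous systems, and Sec.~\ref{sec:concl}
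concludes.

\section{Main Results}\label{sec:main}

\subsection{System Model and Belief Update}

There are $N$ independent Markov chains on $\{0,1\}$, of which $M<N$ are played
in each slot. A played arm in state $1$ returns an acknowledgement (ACK) with
probability $a=1-\epsilon$, and an arm in state $0$ never does. The player sees
only the ACKs. Each ACK earns a reward, which we scale to $1$ for the arm under
study. If $\epsilon=1$ nothing is ever earned or learned, so we take
$0\le\epsilon<1$.

The belief $\omega$ of an arm is the conditional probability that it is in
state~$1$. Put $d=p_{11}-p_{01}$ and
\[
\phi(\omega)=\frac{\epsilon\omega}{1-a\omega},\qquad
\tau(\omega)=p_{01}+d\omega,
\]
with $\phi\equiv0$ if $\epsilon=0$. Playing the arm changes $\omega$ to the
posterior $1$ with probability $a\omega$, and to $\phi(\omega)$ otherwise. The
Markov transition then applies $\tau$, whether or not the arm was played. The
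mean of a function $f$ at the posterior is
\[
Of(\omega)=a\omega f(1)+(1-a\omega)f(\phi(\omega)).
\]

\subsection{The Single-Arm Problem with Subsidy}

Fix $\beta\in(0,1)$ and consider one arm that earns a subsidy $m$ whenever it is
passive. Its optimal value over $T$ slots is given by $V_0=0$ and
\begin{equation}\label{eq:dp}
U_T=\beta\,V_{T-1}\circ\tau,\qquad
V_T(\omega)=\max\{a\omega+OU_T(\omega),\ m+U_T(\omega)\}.
\end{equation}
The two terms are the values of the active and passive actions. Their
difference is
\[
h_T(\omega)=a\omega-m+OU_T(\omega)-U_T(\omega).
\]
The recursion is a $\beta$-contraction in the supremum norm. Hence these
continuous functions converge uniformly to their infinite-horizon versions
$V_\infty,U_\infty,h_\infty$, which satisfy the same equations. A policy that
always takes a maximizing action is optimal \citep{P94}.

\begin{definition}
The \emph{passive set} is $P(m)=\{\omega:h_\infty(\omega)\le0\}$. The arm is
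\emph{indexable} if $P(m)$ grows monotonically from $\emptyset$ to $[0,1]$ as
$m$ increases. The \emph{Whittle index} of $\omega$ is then
$\inf\{m:\omega\in P(m)\}$.
\end{definition}

By the \emph{slopes} of a function $f$ on $[0,1]$ we mean the quotients
$f[x,y]=(f(y)-f(x))/(y-x)$ for $x<y$.

\begin{lemma}\label{lm:chord}
Let $f$ be convex on $[0,1]$. Then $Of$ is convex, and $Of\ge f$ with equality
at $0$ and $1$. If the slopes of $f$ lie in $[l,L]$, so do those of $Of$.
\end{lemma}

\begin{proof}
The term $(1-a\omega)f(\phi(\omega))$ is the convex perspective function
$(u,v)\mapsto vf(u/v)$ evaluated along the line $(\epsilon\omega,1-a\omega)$.
So $Of$ is convex, as in \citet{A69}. The posterior has mean $\omega$, so
$Of\ge f$ by Jensen's inequality, with equality at $0$ and $1$. For $x<y$
these facts give
\[
l\le f[0,y]\le (Of)[0,y]\le (Of)[x,y]\le (Of)[x,1]\le f[x,1]\le L.\qedhere
\]
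\end{proof}

By induction $U_T$ and $V_T$ are convex. Therefore, for $1\le T\le\infty$,
\begin{equation}\label{eq:ends}
h_T(\omega)\ge a\omega-m,\qquad h_T(0)=-m,\qquad h_T(1)=a-m.
\end{equation}
For $m<0$ the active action is thus strictly better everywhere. For $m\ge a$
the passive action is optimal everywhere, since no slot has expected reward
above $m$.

\subsection{Threshold Policy and Indexability}

\begin{theorem}\label{thm:threshold}
Suppose that $\rho=\beta|p_{11}-p_{01}|\le1/2$. For every $m$ and
$1\le T\le\infty$, the function $h_T$ is nondecreasing, and it is strictly
increasing if $\rho<1/2$. Hence there is a threshold $\theta_T(m)\in\mathbb R$
such that, with $T$ slots left, it is optimal to play exactly when
$\omega>\theta_T(m)$. For $0\le m\le a$ the two actions have equal value at the
threshold.
\end{theorem}

\begin{proof}
Let $s=a\rho/(1-\rho)$, so that $s\le a$ and $\rho(a+s)=s$. We claim that the
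slopes of $U_T$ lie in an interval of length $s$. This holds for $U_1=0$. If
they lie in $[l,l+s]$, then so do the slopes of the passive value. By
Lemma~\ref{lm:chord}, those of the active value lie in $[l+a,l+a+s]$. The
maximum $V_T$ therefore has slopes in $[l,l+a+s]$, and
$U_{T+1}=\beta V_T\circ\tau$ has slopes in an interval of length
$\rho(a+s)=s$. This proves the claim.

The same two intervals show that every slope of $h_T$ is at least $a-s$. This
number is nonnegative, and it is positive if $\rho<1/2$. The bound passes to
$T=\infty$. For $0\le m\le a$, take $\theta_T(m)$ to be the largest zero of
$h_T$, which exists by \eqref{eq:ends}. Take any threshold below $0$ if $m<0$,
and any threshold above $1$ if $m>a$.
\end{proof}

\begin{theorem}\label{thm:half}
The arm is indexable if $\beta\le1/2$.
\end{theorem}

\begin{proof}
Raise $m$ by $\eta>0$. The value of every policy, and hence $V_\infty$, rises
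by an amount in $[0,\eta/(1-\beta)]$. So the active value rises by at most
$\beta\eta/(1-\beta)\le\eta$, while the passive value rises by at least $\eta$.
Thus $P(m)\subseteq P(m+\eta)$. We saw above that $P(m)=\emptyset$ for $m<0$
and $P(m)=[0,1]$ for $m\ge a$.
\end{proof}

Both bounds in \eqref{eq:old} are below $1/2$, so this completes the proof of
Theorems~1 and~2 and Corollary~1 of \citet{LWZ21}. The bound $1/(1-\beta)$ in
the last proof is the one they use. Applying it to differences bypasses their
intermediate Theorem~3 on derivatives in $m$, which we neither need nor reprove.

\section{The Whittle Index for General Discount Factors}\label{sec:index}

For positively correlated arms we can drop the bound on $\beta$ by following
the intercepts of tangent lines instead of their slopes. For piecewise linear
$f$ and $\omega\in[0,1)$, let
\[
If(\omega)=f(\omega)-\omega f'(\omega),
\]
where $f'$ is the right derivative. If $f$ is convex, $If$ is nonincreasing.
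A linear piece $c+k\omega$ of $f$ gives the linear piece
$a\omega f(1)+c(1-a\omega)+k\epsilon\omega$ of $Of$, with the same
intercept~$c$. Hence the finite-horizon functions in \eqref{eq:dp} are piecewise
linear, and
\begin{equation}\label{eq:shift}
I(Of)=(If)\circ\phi.
\end{equation}

\begin{lemma}\label{lm:intercept}
Let $p_{11}>p_{01}$, $m\ge0$ and $g_T=IU_T$. Then
$g_T(\phi(\omega))-g_T(\omega)\le\beta m$ for all finite $T$ and all
$\omega\in[0,1)$.
\end{lemma}

\begin{proof}
We have $g_1=0$. Assume the bound for $T$. By \eqref{eq:dp} and
\eqref{eq:shift}, $IV_T(\omega)$ equals either $g_T(\phi(\omega))$ or
$m+g_T(\omega)$. The first is at most the second, so
\[
g_T(\phi(\omega))\le IV_T(\omega)\le m+g_T(\omega).
\]
The upper bound at $\phi(y)$ and the lower bound at $y$ give
\begin{equation}\label{eq:window}
IV_T(\phi(y))-IV_T(y)\le m,\qquad y\in[0,1).
\end{equation}
Now put $x=\tau(\phi(\omega))$ and $y=\tau(\omega)$. Then $x\le y<1$. Also
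$\phi(y)\le x$, because
\[
\frac{x}{1-x}
=\frac{\epsilon\omega p_{11}+(1-\omega)p_{01}}{\epsilon\omega p_{10}+(1-\omega)p_{00}}
\ge\epsilon\,\frac{\omega p_{11}+(1-\omega)p_{01}}{\omega p_{10}+(1-\omega)p_{00}}
=\frac{\phi(y)}{1-\phi(y)}.
\]
From $U_{T+1}=\beta V_T\circ\tau$ we get
$g_{T+1}=\beta\,(IV_T+p_{01}V_T')\circ\tau$. Convexity gives
$V_T'(x)\le V_T'(y)$ and $IV_T(x)\le IV_T(\phi(y))$. By \eqref{eq:window},
\[
g_{T+1}(\phi(\omega))-g_{T+1}(\omega)
\le\beta\,[IV_T(\phi(y))-IV_T(y)]\le\beta m.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:all}
Let $\beta\in(0,1)$, and suppose that $p_{11}>p_{01}$ or
$\beta|p_{11}-p_{01}|<1/2$. Then a threshold policy is optimal for every
subsidy and horizon, the arm is indexable, and its Whittle index is strictly
increasing in $\omega$.
\end{theorem}

\begin{proof}
Only $0\le m\le a$ needs attention. We first show that $h_T$ has exactly one
zero, and is negative to its left and positive to its right. For
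$\beta|d|<1/2$ this is Theorem~\ref{thm:threshold}, and for $m=0$ it follows
from \eqref{eq:ends}. For $d>0$ and $m>0$, Lemma~\ref{lm:intercept} gives
\[
\Bigl(\frac{h_T(\omega)}{\omega}\Bigr)'
=\frac{m+g_T(\omega)-g_T(\phi(\omega))}{\omega^2}\ge(1-\beta)m.
\]
So all slopes of $h_T(\omega)/\omega$ on $(0,1]$ are at least $(1-\beta)m>0$,
and this passes to $T=\infty$. Since $h_T(0)<0\le h_T(1)$, the assertion
follows, and with it the threshold structure.

Let $\theta(m)$ be the zero of $h_\infty$, so that $P(m)=[0,\theta(m)]$,
$\theta(0)=0$ and $\theta(a)=1$. As in the proof of Theorem~\ref{thm:half},
$V_\infty$ is Lipschitz in $m$, uniformly in $\omega$. Thus $h_\infty$ is
jointly continuous in $(m,\omega)$. Its zero set is the graph of $\theta$,
which is therefore compact, and so $\theta$ is continuous.

Suppose that $\theta(m_1)=\theta(m_2)=t$ with $m_1<m_2$. The policy with
threshold $t$ is optimal for both subsidies. From any initial belief its value
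is affine in $m$, while $V_\infty$ is a supremum of such values and so is
convex in $m$. The gap between them is convex, nonnegative and zero at $m_1$
and $m_2$, so it vanishes on $[m_1,m_2]$. Hence $h_\infty(t)$ is affine in $m$
on this interval. It is zero at both ends, so $\theta=t$ throughout.

If $m<m_2$ and $\theta(m)>\theta(m_2)$, the intermediate value theorem gives
$m_1\in[0,m)$ with $\theta(m_1)=\theta(m_2)$, contradicting the last paragraph.
So $\theta$ is nondecreasing, which is indexability. The index of $\omega$ is
the least $m$ with $\theta(m)=\omega$, and this increases strictly
with~$\omega$.
\end{proof}

\section{Optimality for Homogeneous Systems}\label{sec:homog}

Let all arms have the same parameters, with $p=p_{01}\le q=p_{11}$. By
Theorem~\ref{thm:all}, the Whittle index policy is then the myopic policy,
which plays the $M$ largest beliefs. Theorem~4 of \citet{LWZ21} asserts its
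optimality when $\epsilon\le p(1-q)/(q(1-p))$. We write this condition as
\begin{equation}\label{eq:eps}
q(\epsilon+ap)\le p,\qquad\text{or equivalently}\qquad \phi(q)\le p.
\end{equation}

The method of this section is not new. The queue below is that of
\citet{LZK10}, the use of affinity follows \citet{AL09} and \citet{LWZ11}, and
the three properties in Lemma~\ref{lm:queue} are variants of Lemmas~6 and~7 of
\citet{WCLA13}. We shorten the induction by stating these properties between
the observation and the transition. A single inequality then settles both the
hardest inductive case and the first action from arbitrary beliefs. We also
account for the event that a played arm of belief $1$ returns no ACK, which the
case analysis in \citet{LWZ21} omits. In this section $\beta=1$ is allowed for
finite horizons.

The \emph{queue rule} plays the first $M$ arms of a queue, and moves those that
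return no ACK to the back, keeping their order. Let $W_T(X)$ be its value over
$T$ slots from a list $X\in[0,1]^N$ of beliefs, not necessarily sorted. Put
$W_0=0$ and $G_T(X)=\beta W_{T-1}(\tau X)$, with $\tau$ applied to each entry.
Then
\begin{equation}\label{eq:queue}
W_T(X)=\mathbb E\bigl[\#\mathrm{ACK}+G_T(S,R,F)\bigr].
\end{equation}
Here $S$ has a $1$ for each ACK, $R$ lists the idle entries, and $F$ lists the
$\phi$-images of the played entries with no ACK.

The rule never consults the beliefs, and the arms are independent. So $W_T$ and
$G_T$ are affine in each entry. Any such function $f$ satisfies
\begin{equation}\label{eq:swap}
f(\ldots x\ldots y\ldots)-f(\ldots y\ldots x\ldots)
=(x-y)\,[f(\ldots1\ldots0\ldots)-f(\ldots0\ldots1\ldots)].
\end{equation}
Call $f$ \emph{ordered} if $f(X,1,0,Y)\ge f(X,0,1,Y)$ for all lists $X,Y$, and
set
\[
A(f)=\max_X\,[f(X,0)-f(0,X)],\qquad C(f)=\max_X\,[f(1,X,0)-f(0,X,1)].
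\]
By \eqref{eq:swap}, an ordered $f$ does not decrease when a $1$ moves forward
or a $0$ moves backward. This has two consequences for ordered $f$.
\begin{itemize}
\item[(i)] Moving an entry $y$ to the back raises $f$ by at most $(1-y)A(f)$.
Indeed, this holds for $y=0$ and $y=1$, and both sides are affine in $y$.
\item[(ii)] If a $1$ and a $0$ are inserted anywhere in a list $Z$, the value
lies between $f(0,Z,1)$ and $f(1,Z,0)$. Two such values differ by at most
$C(f)$.
\end{itemize}

\begin{lemma}\label{lm:queue}
Under \eqref{eq:eps}, each $G=G_T$ is ordered, $A(G)\le1-p$, and
$\epsilon C(G)\le ap$. Consequently, if $L,L',L''$ each arise from the same
list $Z$ by inserting a $1$ and a $0$, with the $1$ first in $L$, then
\begin{equation}\label{eq:key}
a+aG(L)+\epsilon G(L')\ge G(L'').
\end{equation}
\end{lemma}

\begin{proof}
Given the three properties, (i) and (ii) yield
\[
G(L'')\le G(1,Z,0)\le G(L)+1-p,\qquad
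\epsilon G(L'')\le\epsilon G(L')+ap.
\]
Adding $a$ times the first inequality to the second gives \eqref{eq:key}.

The three properties hold for $G_1=0$. Assume them for $G=G_T$, and let
$W=W_T$. In each comparison below we use \eqref{eq:queue} and condition on the
outcomes of the other played arms, which are common to the two queues. These
arms give the lists $S$ and $F$, and $R$ lists the other idle entries.

\emph{$W$ is ordered.} Compare $(X,1,0,Y)$ with $(X,0,1,Y)$. If the two entries
are both idle or both played, the rewards agree. The resulting lists are then
equal or differ by the same adjacent swap. Otherwise the entries are in places
$M$ and $M+1$, and the difference is
\[
a+aG(1,S,0,R,F)+\epsilon G(S,0,R,F,1)-G(S,1,R,F,0),
\]
which is nonnegative by \eqref{eq:key}.

\emph{$A(W)\le1$.} Let $x$ be the $M$th entry of $X$. The queue $(0,X)$ leads
to
\[
G(S,x,R,0,F)=ax\,G(S,1,R,0,F)+(1-ax)\,G(S,\phi(x),R,0,F).
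\]
By (i), the queue $(X,0)$ exceeds this by
\[
ax+(1-ax)\,[G(S,R,0,F,\phi(x))-G(S,\phi(x),R,0,F)]\le1.
\]

\emph{$C(W)\le a+aC(G)$.} The difference between $(1,X,0)$ and $(0,X,1)$ is
\[
a+a\,[G(1,S,R,0,F)-G(S,R,1,0,F)]+\epsilon\,[G(S,R,0,1,F)-G(S,R,1,0,F)].
\]
The first bracket is at most $C(G)$ by (ii), and the second is at most $0$.

Finally, $\tau(0)=p$ and $\tau(1)=q$. So $G_{T+1}$ is ordered by
\eqref{eq:swap}, and $A(G_{T+1})\le(1-p)A(W)\le1-p$ by (i). By \eqref{eq:swap}
and \eqref{eq:eps},
\[
\epsilon C(G_{T+1})\le\epsilon(q-p)C(W)\le aq(\epsilon+ap)\le ap.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:myopic}
For identical arms with $p_{11}\ge p_{01}$ that satisfy \eqref{eq:eps}, the
myopic policy is optimal from all initial beliefs, over finite and infinite
horizons.
\end{theorem}

\begin{proof}
We prove two claims by induction on $T$. First, every myopic initial action is
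optimal. Second, for a decreasing list $X\in[p,q]^N$ the optimal value is
$W_T(X)$. There is nothing to prove for $T=0$.

After one slot all beliefs lie in $[p,q]$. By the second claim for $T-1$, any
initial action is best continued by queueing the arms in decreasing order of
posterior and then following the queue rule. Suppose that the initial action
plays arm $j$, of belief $y$, but not arm $i$, of belief $x\ge y$. For each
outcome of the first slot fix such a queue, with $j$ first if it returns an
ACK. Let $J(u,v)$ be the value of this fixed plan when $j$ and $i$ have initial
beliefs $u$ and $v$. It is affine in each argument.

The plan earns $J(y,x)$. With the roles of $i$ and $j$ exchanged, it earns
$J(x,y)$. Conditioning on the outcomes of the other played arms gives
\[
J(1,0)-J(0,1)=\mathbb E\,[a+aG_T(L)+\epsilon G_T(L')-G_T(L'')],
\]
where $L,L',L''$ are as in Lemma~\ref{lm:queue} and $Z$ is the sorted list of
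the other $N-2$ posteriors. By \eqref{eq:key} and \eqref{eq:swap},
$J(x,y)\ge J(y,x)$. Finitely many such exchanges turn any initial action into
any given myopic one, which proves the first claim.

If $X\in[p,q]^N$ is decreasing, then so is $(S,R,F)$ in \eqref{eq:queue},
because $\phi$ is nondecreasing and $\phi(q)\le p$. The queue rule thus takes a
myopic action and continues optimally. This proves the second claim.

For $\beta<1$, the rewards after slot $T$ total at most $M\beta^T/(1-\beta)$,
so letting $T\to\infty$ gives the discounted infinite-horizon result. Taking
$\beta=1$ and dividing by $T$ gives optimality for the average reward.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

The threshold theorem of \citet{LWZ21} follows from the fact that observation
does not widen the range of slopes of a convex value function. Following
intercepts instead gives threshold optimality and indexability for all
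positively correlated arms. Our arguments do not cover negatively correlated
arms with $\beta(p_{01}-p_{11})>1/2$. Nor do they decide whether
Theorem~\ref{thm:myopic} holds without condition \eqref{eq:eps}.

\end{document}
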